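\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Tipping of a Fixed Driver Pool in a Ridesharing Duopoly:\\ A Short Proof Using the AM--GM Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rideshare drivers can often divide their time between two platforms. In a sequential model of such a market, Koirala and Laine proved that no division is strictly better than serving a single platform. Their theorem concerns an allocation problem in which total driver availability is fixed and at most one, and demand is given by the passengers' first-order conditions. It assumes that commissions cover the cost of gas and that rates do not exceed the level at which demand vanishes. The original proof computes the stationary point of the drivers' payoff and bounds it in two separate cases. We prove the theorem under the same hypotheses with one application of the inequality of arithmetic and geometric means (AM--GM). The payoff is never differentiated and there are no cases. The equality case of the same estimate gives their conditions for double-sided and single-sided collusion in this allocation problem.
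\end{abstract}

\section{Introduction}
A ridesharing platform needs both passengers and drivers, and each group makes it more attractive to the other. This feedback can push a duopoly to \textit{tip} into a monopoly. It is natural to ask what keeps two platforms in business under such pressure, and what the answer means for wages.

\citet{KL} address this question with a game in which platforms, drivers, and passengers move in that order. Their main theorem (Theorem 1, in Section 5.2 of their paper) holds the total availability of drivers fixed and asks how it should be divided. Demand is given by the passengers' first-order conditions, total availability is at most one, commissions are at least the gas cost, and rates are at most the level at which demand vanishes. The theorem says that no division is then strictly better than giving all drivers to the better of the two platforms. Their account of collusion is built on this result.

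The original proof computes the second derivative of the drivers' payoff and finds the two sign patterns that make it negative. It then solves for the stationary point and, for each pattern, uses a separate chain of estimates to place that point outside the feasible interval. A further lemma on quadratic functions is used to determine when a division can tie with a monopoly.

We compare payoffs directly instead. The payoff is a weighted average of the two monopoly payoffs plus one cross term. The AM--GM inequality shows that this cross term is at most what the drivers lose by giving weight to the worse monopoly.

Under the hypotheses above, our contributions are the following:
\begin{enumerate}
    \item We prove the theorem in a few lines, without a concavity test, a stationary point, or a case analysis.
    \item We read the collusion conditions for the allocation problem off the same lines, so that the lemma on quadratic functions is not needed.
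\end{enumerate}
The model and both statements are due to Koirala and Laine. Our contribution is the argument, which uses none of their lemmas.

Section \ref{sec:lit} discusses earlier work and section \ref{sec:model} recalls the model. Section \ref{sec:eq} derives the drivers' payoff and gives the proofs, and section \ref{sec:conc} concludes.

\section{Literature Review}
\label{sec:lit}
\subsection{Ridesharing Duopoly}
The closest work is \citet{KL}, and theirs is the only earlier proof of the theorem that we know of. They relate it to the tipping result of \citet{WXB}, whose workers also move before customers. \citet{BG} and \citet{BT} use other models to study how multi-homing affects the profits of competing platforms. \citet{KL2} extend the model considered here to several locations and time periods and run experiments with learning algorithms. They quote the earlier equilibrium analysis without reproving it.

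\subsection{Classical Inequalities}
The only outside fact we use is the AM--GM inequality, $\alpha+\beta\ge 2\sqrt{\alpha\beta}$ for $\alpha,\beta\ge0$. Applying it to the mixed terms of a product $(m-n)(x-y)$ is a classical step. For non-negative numbers it gives $(m-n)(x-y)\le(\sqrt{mx}-\sqrt{ny})^2$, the two-term case of the inequality of \citet{Aczel}; see \citet{Mascioni} for related inequalities. Our estimate (\ref{eq:key}) is a weak form of this, and we prove it where it is used.

\section{Model}
\label{sec:model}
The game of \citet{KL}, which they express as a mathematical program network \citep{Laine}, has two platforms $U$ and $L$ and three stages:
\begin{enumerate}
    \item The platforms set per-mile rates $r^u,r^l$ and per-mile commissions $c^u,c^l$.
    \item The drivers choose availabilities $a^u,a^l\ge0$, with total $A=a^u+a^l\le1$.
    \item The passengers divide themselves among $U$, $L$, and public transit in proportions $p^u,p^l,p^p$.
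\end{enumerate}
The parameters are the transit rate $r^p$, the gas cost per mile $g$, and the wait cost multiplier $\lambda>0$.

\subsection{Passenger's Problem}
The passengers choose non-negative proportions with sum one to minimize
\begin{equation}
\label{eq:passenger}
p^u\Big(r^u+\lambda\frac{p^u}{a^u}\Big)+p^l\Big(r^l+\lambda\frac{p^l}{a^l}\Big)+p^p\big(r^p+\lambda p^p\big).
\end{equation}
A platform without drivers receives no passengers.

\subsection{Driver's Problem}
The drivers anticipate this response and maximize their joint profit
\begin{equation}
\label{eq:driver}
p^u(c^u-g)+p^l(c^l-g).
\end{equation}
The full game also has a \textit{matching constraint} $A\le p^u+p^l$. The problem for which Koirala and Laine prove their theorem takes $A$ as given and does not include this constraint. We state that problem in Definition \ref{def:alloc} and return to the constraint in Remark \ref{rem:matching}.

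\subsection{Platform's Problem}
The platforms maximize their respective profits $p^u(r^u-c^u)$ and $p^l(r^l-c^l)$.

\section{Equilibrium Analysis}
\label{sec:eq}
We work under the hypotheses of the original theorem.

\begin{assumption}
\label{ass}
$0<A\le1$, \ $c^u,c^l\ge g$, \ and \ $r^u,r^l\le r^p+2\lambda$.
\end{assumption}

Write $a=a^u$ and $b=a^l$, and put
\[
m=c^u-g,\qquad n=c^l-g,\qquad x=\frac{2\lambda+r^p-r^u}{2\lambda},\qquad y=\frac{2\lambda+r^p-r^l}{2\lambda}.
\]
The conditions on commissions and rates say exactly that $m,n,x,y\ge0$.

\subsection{Passenger's Rational Choice}
For completeness, we rederive the demand formulas of \citet{KL}. At an interior minimum of the convex function (\ref{eq:passenger}), the three marginal costs agree:
\[
r^u+2\lambda\frac{p^u}{a}=r^l+2\lambda\frac{p^l}{b}=r^p+2\lambda(1-s),\qquad s:=p^u+p^l.
\]
Thus $p^u=a(x-s)$ and $p^l=b(y-s)$. Adding these gives $s=(ax+by)/(A+1)$, so
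\begin{equation}
\label{eq:demand}
p^u=\frac{ax+ab(x-y)}{A+1},\qquad p^l=\frac{by-ab(x-y)}{A+1}.
\end{equation}

\subsection{Driver's Rational Choice}
Substituting (\ref{eq:demand}) into (\ref{eq:driver}) gives the allocation function of \citet[Section 5.2]{KL} in our notation.

\begin{definition}[Allocation Problem]
\label{def:alloc}
For fixed rates, commissions, and $A$, the allocation problem is to maximize
\begin{equation}
\label{eq:f}
f^D(a)=\frac{a\,mx+b\,ny+ab\,(m-n)(x-y)}{A+1},\qquad b=A-a,
\end{equation}
over $0\le a\le A$. The strategies $a=0$ and $a=A$ are \textit{pure}, and all others are \textit{mixed}.
\end{definition}

As in the original, this formula defines $f^D$ on all of $[0,A]$. It equals the drivers' profit wherever (\ref{eq:demand}) gives valid proportions, and the proofs below hold on the whole interval.

\begin{theorem}[Koirala and Laine]
\label{thm}
Under Assumption \ref{ass}, no mixed strategy in the allocation problem is strictly better than the best pure strategy:
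\[
f^D(a)\le\max\{f^D(0),f^D(A)\}\qquad\text{for all }0<a<A.
\]
\end{theorem}

\begin{proof}
Since (\ref{eq:f}) is symmetric in the two platforms, we may name them so that $mx\ge ny$. By AM--GM, $my+nx\ge2\sqrt{mx\cdot ny}\ge2ny$, and hence
\begin{equation}
\label{eq:key}
(m-n)(x-y)=mx+ny-(my+nx)\le mx-ny.
\end{equation}
Using first (\ref{eq:key}) and then $a\le1$,
\begin{align}
(A+1)f^D(a)&\le a\,mx+b\,ny+ab\,(mx-ny)\label{eq:first}\\
&\le a\,mx+b\,ny+b\,(mx-ny)=A\,mx=(A+1)f^D(A),\label{eq:second}
\end{align}
as required.
\end{proof}

\begin{remark}
\label{rem:matching}
Both here and in the original, the theorem is about the allocation problem. It would be false if every strategy also had to satisfy the matching constraint. Take $\lambda=\frac12$, $g=1$, $r^p=r^u=4$, $r^l=3$, $c^u=2$, and $c^l=1$, so that $(m,n,x,y)=(1,0,1,2)$. The division $a=b=\frac14$ gives $(p^u,p^l,p^p)=(\frac18,\frac38,\frac12)$, which satisfies the constraint and earns the drivers $\frac18$. Serving only $L$ earns nothing. Serving only $U$, with any availability $A'>0$, attracts $A'/(A'+1)<A'$ passengers and so violates the constraint.
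\end{remark}

\subsection{Double-Sided and Single-Sided Collusion}
The collusion conditions of \citet{KL} are the equality case of the proof above.

\begin{corollary}
\label{cor}
Under Assumption \ref{ass}, a mixed strategy solves the allocation problem if and only if at least one of the following holds:
\begin{enumerate}
    \item[(i)] $r^u=r^l$ and $c^u=c^l$ (double-sided collusion);
    \item[(ii)] $c^u=c^l=g$ (single-sided collusion);
    \item[(iii)] $r^u=r^l=r^p+2\lambda$ (no demand).
\end{enumerate}
In each case $f^D$ is constant. If both platforms earn a positive profit at a solution of the allocation problem, with demand given by (\ref{eq:demand}), then (i) or (ii) holds.
\end{corollary}

\begin{proof}
Name the platforms as before. At a mixed solution, (\ref{eq:first}) and (\ref{eq:second}) are both equalities. Since $b>0$ and $0<a<1$, equality in (\ref{eq:second}) gives $mx=ny$, and equality in (\ref{eq:first}) then gives $(m-n)(x-y)=0$. If $m=n$, then $m(x-y)=0$, so (i) or (ii) holds. If $x=y$, then $x(m-n)=0$, so (i) or (iii) holds.

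Conversely, each of (i)--(iii) gives $mx=ny$ and $(m-n)(x-y)=0$, so (\ref{eq:f}) is constant. Finally, positive profits require $p^u,p^l\ne0$. By (\ref{eq:demand}), this excludes both the pure strategies and (iii).
\end{proof}

The corollary also holds if solutions are understood as local maxima, as they are in a mathematical program network. Indeed, $f^D$ is a polynomial of degree at most two, so any interior local maximum is global.

\section{Conclusion}
\label{sec:conc}
We proved the tipping theorem of Koirala and Laine, for their allocation problem and under their hypotheses, by bounding a single cross term. The same bound identifies all rates and commissions, within Assumption \ref{ass}, at which dividing the driver pool is optimal.

\subsection{Managerial Implication}
In the setting of Corollary \ref{cor}, two platforms that charge different rates can both be profitable only if both pay drivers exactly the cost of gas. This fact underlies the case that Koirala and Laine make for a minimum commission. It is a necessary condition within the allocation problem. Their further discussion of which arrangement the platforms would settle on is a separate economic argument, which we have not examined.

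\end{document}
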